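# The Freeze Quantifier, One-Register Automata and the Limits of Decidable Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demri and Lazić proved that future-time LTL with the freeze quantifier and 1 register is decidable over finite data words, by translating it to automata with 1 register. We show that neither the translation nor the decidability theorem has a best possible form within freeze LTL. First, the analogue of Kamp's theorem fails. The property "every request is made while some session is open" is first-order and is recognised by a one-way nondeterministic automaton with 1 register. Yet no sentence of freeze LTL expresses it, even with any number of registers, past-time operators and all operators definable in monadic second-order logic of order. Second, over finite data words, whether the language of such an automaton is definable is $\Sigma^0_1$-complete for the future-time logic with 1 register, and neither r.e. nor co-r.e. for the full logic. Third, consider the r.e. fragments of freeze LTL that contain the future-time logic with 1 register, are closed under Boolean operators and renamings, and are decidable over finite data words. None of them is maximal: each can be strictly enlarged by a property that an automaton with 1 register recognises.

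*Keywords:* data words, expressiveness, undecidability.

## 1. Introduction

### Context

Over a finite alphabet, LTL defines exactly the regular languages that are first-order definable [Kamp 1968; Gabbay et al. 1980], and it is decidable whether a given automaton recognises such a language [Schützenberger 1965; McNaughton and Papert 1971]. The remaining regular languages are obtained by adding temporal operators [Wolper 1983].

In a data word, each position also carries a datum from an infinite set. Demri and Lazić [2009] studied the logics $\mathrm{LTL}^\downarrow_n(\mathcal O)$, which have temporal operators from $\mathcal O$ and $n$ registers for storing and comparing data. They translated $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$ to one-way alternating automata with 1 register ($\mathrm{1ARA}_1$). Over finite data words, they proved nonemptiness decidable for those automata and proposed them as a notion of regularity. They also showed that a second register, or the past-time operator $\mathtt F^{-1}$, makes the logic undecidable. The lower bounds persist without $\mathtt X$ [Figueira and Segoufin 2009]. Further decidable logics have been obtained by restricting navigation [Kara et al. 2010] and by allowing some quantifiers over data under positive polarity [Figueira 2012].

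Two questions arise. The translation has a converse when data are erased and homomorphic images are taken [Demri and Lazić 2009, Corollary 5.3]. Does it have a converse on the data languages themselves, at least the first-order ones, perhaps with more registers or operators? And can the decidable logic be enlarged, by restricted uses of the features that cause undecidability, until nothing more can be added?

It is known that first-order logic is not contained in freeze LTL, because it is not contained in two-way alternating register automata [Neven et al. 2004]; see also [Kara and Schwentick 2011], and [Abiteboul et al. 1999] for temporal databases. That argument says nothing about properties which register automata do recognise. First-order definability has been characterised for languages with orbit-finite syntactic monoids [Bojańczyk 2013], and shown undecidable for several classes of register automata [Benedikt et al. 2010]. The automata in our lower bounds are all first-order definable, and they lie in a class with decidable equivalence.

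### Contribution

We answer both questions negatively, using one property. Read a data word as a log in which sessions, named by data, are opened and closed, and requests are made. Let $K$ consist of the logs in which every request is made while some session is open.

1. $K$ is first-order definable with 3 variables and is recognised by a one-way nondeterministic automaton with 1 register. It is not definable in freeze LTL with any number of registers and any regular temporal operators, future or past (Corollary 3.2). This holds over finite and over infinite data words. The obstacle is thus the freeze quantifier itself.

2. Over finite data words, it is $\Sigma^0_1$-complete whether the language of a given one-way automaton with 1 register is definable in $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$. With a second register and $\mathtt F^{-1}$, the problem is both $\Sigma^0_1$-hard and $\Pi^0_1$-hard (Theorem 4.3). Hence the common part of freeze LTL and $\mathrm{1ARA}_1$ is not captured by any r.e. set of automata (Corollary 4.4).

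3. Take any r.e. fragment of freeze LTL that contains $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$, is closed under Boolean operators and renamings, and is decidable over finite data words. It has a strictly more expressive extension of the same kind (Theorem 5.1). The added sentence has 2 registers and is equivalent to an automaton with 1.

The main technical step shows that every construct of freeze LTL preserves recurrence of bi-infinite sequences. It adapts to infinite alphabets the principle that recurrence survives group extensions and finite automata [Furstenberg 1981; Muchnik et al. 2003]. We apply it to self-similar words like those used for the dot-depth and until hierarchies [Brzozowski and Knast 1978; Etessami and Wilke 2000].

The lower bounds use computations with incrementing errors, as in [Demri and Lazić 2009]. For $\Sigma^0_1$-hardness we use the space-budget technique of Mayr [2003]. For $\Pi^0_1$-hardness the errors play a different role. Each error introduces a new datum, which a formula can use to name a position, so $K$ becomes definable exactly when errors are unavoidable.

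### Organisation

Section 2 gives definitions and the positive facts about $K$. Section 3 proves the inexpressibility theorem. Sections 4 and 5 apply it to definability and to decidable fragments, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Data Words

A *symbol* over a finite alphabet $\Sigma$ is a pair in $\Sigma\times\mathbb N$, consisting of a letter and a datum. A *data word* is a finite or infinite sequence of symbols. The empty word $\varepsilon$ is allowed as a factor, but languages and their complements contain only nonempty words. We write $\sigma[i,j)$ for the factor of $\sigma$ at positions $i,\dots,j-1$.

### 2.2 LTL over Data Words

The formulae of $\mathrm{LTL}^\downarrow(\mathcal O)$ are
$$\phi ::= a \mid \top \mid {\uparrow_r} \mid \neg\phi \mid \phi\wedge\phi \mid {\downarrow_r}\phi \mid \mathtt O(\phi,\dots,\phi),$$
where $a\in\Sigma$, $r\ge1$ and $\mathtt O\in\mathcal O$. In $\mathrm{LTL}^\downarrow_n(\mathcal O)$ we require $r\le n$.

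A formula is evaluated at a position under a *valuation* $v$, which is a finite partial map from registers to data. At a position with datum $d$, the atom $\uparrow_r$ holds iff $v(r)=d$, and ${\downarrow_r}\phi$ holds iff $\phi$ holds under $v[r\mapsto d]$. A *sentence* has no free $\uparrow_r$. It defines the set of data words at whose first position it holds.

A *regular operator* $\mathtt O_\theta$ of arity $m$ is given by a formula $\theta(x,Y_1,\dots,Y_m)$ of monadic second-order logic over $<$. The *trace* of $\chi=\mathtt O_\theta(\psi_1,\dots,\psi_m)$ on $\sigma$ under $v$ is the word over $\{0,1\}^m$ that lists the truth values of $\psi_1,\dots,\psi_m$ under $v$ at the positions of $\sigma$. The formula $\chi$ holds at $i$ iff this trace satisfies $\theta$ with $x=i$.

Let $\mathrm{Reg}$ be the set of all regular operators. It contains next $\mathtt X$ (false at a last position), the non-strict operators $\mathtt U$, $\mathtt F$ and $\mathtt G$, and their past-time versions.

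We use the composition theorem for monadic second-order logic [Thomas 1997] in the following form. For each $\theta$ there are

- a homomorphism $h$ from $(\{0,1\}^m)^*$ to a finite monoid $M$, and
- a map $h'$ from finite and infinite words to a finite set on which $M$ acts, with $h'(st)=h(s)\cdot h'(t)$ for finite $s$,

such that the truth of $\theta$ at the displayed letter $a$ of a word $s\,a\,t$ depends only on $h(s)$, $a$ and $h'(t)$.

### 2.3 FO and Register Automata

$\mathrm{FO}(\sim,<)$ is first-order logic over positions, with order, letter predicates $P_a$ and equality of data $\sim$. A superscript bounds the number of variables.

We use the register automata of Demri and Lazić [2009]. A one-way automaton with 1 register has finitely many locations. It can test the current letter, test for the end of the word, store the current datum, compare the current datum with the stored one, and move right. The classes with nondeterministic, universal and alternating control are $\mathrm{1NRA}_1$, $\mathrm{1URA}_1$ and $\mathrm{1ARA}_1$.

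**Theorem 2.1** [Demri and Lazić 2009, Theorems 2.7, 4.1 and 4.4]. *The following hold, with computable constructions.*

*(a) $\mathrm{1ARA}_1$ is closed under Boolean operations, $\mathrm{1NRA}_1$ is closed under union, and $\mathrm{1URA}_1$ recognises the complements of the languages of $\mathrm{1NRA}_1$.*

*(b) Each sentence of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$ has an equivalent automaton in $\mathrm{1ARA}_1$.*

*(c) Over finite data words, nonemptiness, and hence equivalence, is decidable for $\mathrm{1ARA}_1$.*

**Theorem 2.2** [Kamp 1968; Gabbay et al. 1980; see Diekert and Gastin 2008]. *From a sentence of $\mathrm{FO}(<)$ over a finite alphabet, one can compute a formula of $\mathrm{LTL}(\mathtt X,\mathtt U)$ that defines the same nonempty finite words.*

### 2.4 Sessions and Requests

Suppose $\Sigma$ contains the letters $\mathtt{open}$, $\mathtt{close}$ and $\mathtt{req}$. A *request* is a position with letter $\mathtt{req}$. For a position $i$ with letter $\mathtt{open}$, let $\mathrm{end}(i)$ be the first later position with letter $\mathtt{close}$ and the same datum, or $\infty$ if there is none. We say that $i$ *covers* $j$ iff $i<j<\mathrm{end}(i)$.

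A data word is *guarded* iff all its requests are covered. Let $K$ be the language of guarded words.

A *marking* of a data word over $\Sigma$ adds a bit to each letter. The *projection* of a language over $\Sigma\times\{0,1\}$ erases those bits and keeps the data.

**Theorem 2.3.** *The following hold over finite and over infinite data words.*

*(a) $K$ is definable in $\mathrm{FO}^3(\sim,<)$.*

*(b) $K$ is recognised by an automaton in $\mathrm{1NRA}_1$.*

*(c) $K$ and its complement are the projections of the languages of two sentences $\kappa^+$ and $\kappa^-$ of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$.*

*Proof.* For (a), take
$$\forall x\Big(P_{\mathtt{req}}(x)\Rightarrow\exists y\big(y<x\wedge P_{\mathtt{open}}(y)\wedge\forall z\,(y<z<x\wedge P_{\mathtt{close}}(z)\Rightarrow\neg\, y\sim z)\big)\Big).\tag{1}$$

Next, a word is guarded iff it has a marking in which every request is covered by the latest marked $\mathtt{open}$ before it. Indeed, given a guarded word, mark each $\mathtt{open}$ position whose end is at least the end of every earlier one. The latest marked position before a request then has the greatest end among all $\mathtt{open}$ positions before that request.

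The automaton for (b) guesses such a marking. At each marked $\mathtt{open}$, it stores the datum and sets a flag, which is initially clear. It clears the flag at a $\mathtt{close}$ with the stored datum. It rejects at a request if the flag is clear, and all other runs accept.

For (c), let $\mathtt{open}^\bullet$ and $\mathtt{req}^\bullet$ denote the marked letters, and let plain letters ignore marks. Take
$$\begin{aligned}
\kappa^+={}&\neg\big((\neg\mathtt{open}^\bullet)\,\mathtt U\,\mathtt{req}\big)\wedge{}\\
&\mathtt G\Big(\mathtt{open}^\bullet\Rightarrow{\downarrow_1}\neg\mathtt X\big((\neg\mathtt{open}^\bullet)\,\mathtt U\,(\mathtt{close}\wedge{\uparrow_1}\wedge((\neg\mathtt{open}^\bullet)\,\mathtt U\,\mathtt{req}))\big)\Big),\\
\kappa^-={}&\mathtt F\,\mathtt{req}^\bullet\wedge\mathtt G\Big(\mathtt{open}\Rightarrow{\downarrow_1}\neg\big((\neg(\mathtt{close}\wedge{\uparrow_1}))\,\mathtt U\,\mathtt{req}^\bullet\big)\Big).
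\end{aligned}$$
The first describes the markings above. The second says that some request is marked and no marked request is covered. ∎

## 3. Automata with 1 Register versus LTL with Many Registers

To check that a request is covered, a formula must visit the session's datum in order to store it. It then has no means of finding its way back to the request. We make this precise in a form that also serves Section 4.

Let $\Phi$ be a set of formulae and $u,u'$ finite data words. We write $u\equiv_\Phi u'$ iff the following holds for all finite $x$, all finite or infinite $y$ and all valuations $v$: at each position of $x$ and of $y$, each formula of $\Phi$ has the same truth value under $v$ in $xuy$ as in $xu'y$. The relation $\equiv_\Phi$ is a congruence for concatenation.

Let $\Gamma$ consist of the symbols
$$b=\langle\mathtt{req},0\rangle,\qquad o_d=\langle\mathtt{open},d\rangle,\qquad c_d=\langle\mathtt{close},d\rangle\qquad(d\ge1).$$
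A word in $\Gamma^*$ is *closed* iff each occurrence of any $o_d$ has a later occurrence of $c_d$. A product of closed words is closed, and it is guarded iff all the factors are. A *critical pair* is a pair $\langle u,u'\rangle$ of closed words such that $u$ is guarded and $u'$ is not.

**Theorem 3.1.** *Let $\tau$ be a homomorphism from $\Gamma^*$ to finite data words over $\Sigma$ that maps no symbol to $\varepsilon$. Let $\Phi$ be a finite subformula-closed set of formulae of $\mathrm{LTL}^\downarrow(\mathrm{Reg})$ over $\Sigma$. Then $\tau(u)\equiv_\Phi\tau(u')$ for some critical pair $\langle u,u'\rangle$.*

**Corollary 3.2.** *$K$ is not definable in $\mathrm{LTL}^\downarrow(\mathrm{Reg})$, either over finite or over infinite data words.*

*Proof.* Given a sentence, apply Theorem 3.1 to its subformulae, with $\tau$ the identity. Let $y$ be $\varepsilon$ or $c_1^\omega$. The sentence has the same truth value on $o_1c_1uy\in K$ as on $o_1c_1u'y\notin K$. ∎

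We prove Theorem 3.1 after four lemmas.

### Values of Factors

Fix $\chi=\mathtt O_\theta(\psi_1,\dots,\psi_m)$, with $h$, $h'$ and $M$ as in Section 2.2. The *value* $[u]_{x,y,v}\in M$ is the image under $h$ of the part at $u$ of the trace of $\chi$ on $xuy$ under $v$.

If $\Phi$ contains $\psi_1,\dots,\psi_m$, then this value is unchanged when a factor of $x$ or of $y$ is replaced by a $\equiv_\Phi$-equivalent one. We write $p$ for an integer $p\ge2$ such that $g^p$ is idempotent for all $g\in M$.

**Lemma 3.3.** *Suppose $\Phi$ contains the immediate subformulae of $\chi$, and $u\equiv_\Phi u'$. If $\chi$ begins with a temporal operator, suppose also that $[u]_{x,y,v}=[u']_{x,y,v}$ for all $x,y,v$. Then $u\equiv_{\Phi\cup\{\chi\}}u'$.*

*Proof.* Atoms and Boolean operators are immediate. So is the freeze quantifier, because $\equiv_\Phi$ refers to all valuations.

For a temporal operator, the traces on $xuy$ and $xu'y$ agree on $x$ and on $y$, and their middle parts have the same image under $h$. At any position of $x$ or $y$, they therefore have the same letter, the same $h$-image of the prefix and the same $h'$-image of the suffix. ∎

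**Lemma 3.4.** *For every finite subformula-closed $\Phi$ and finite data word $f$, there is $e\ge1$ with $f^e\equiv_\Phi f^{2e}$.*

*Proof.* We use induction on $|\Phi|$, the empty case being trivial. Remove a longest formula $\chi$ to obtain $\Psi$. Let $E$ be a positive power of $f$ with $E\equiv_\Psi E^2$, so that all positive powers of $E$ are $\equiv_\Psi$-equivalent.

By Lemma 3.3, we may assume that $\chi$ begins with a temporal operator. For $n\ge2$,
$$[E^n]_{x,y,v}=[E]_{x,Ey,v}\cdot\big([E]_{xE,Ey,v}\big)^{n-2}\cdot[E]_{xE,y,v}.$$
Since $2p-2\ge p$, this is the same for $n=2p$ and $n=4p$. Lemma 3.3 gives $E^{2p}\equiv_\Phi E^{4p}$. ∎

### Recurrence

A *colouring* is a map from $\mathbb Z$ to a fixed countable set that contains all the values needed below. A *return* for a set $\mathcal G$ of colourings on an interval $J$ is an integer $s$ such that $\gamma(i+s)=\gamma(i)$ for all $\gamma\in\mathcal G$ and $i\in J$.

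A set of colourings is *recurrent* iff each of its finite subsets has, on each finite interval, infinitely many positive and infinitely many negative returns. By Zorn's Lemma, each recurrent set is contained in a maximal one.

**Lemma 3.5.** *Let $\mathcal R$ be a maximal recurrent set.*

*(a) If $\gamma\in\mathcal R$, and $\gamma_a\in\mathcal R$ for each value $a$ of $\gamma$, then $i\mapsto\gamma_{\gamma(i)}(i)$ is in $\mathcal R$. Every pointwise function of finitely many members of $\mathcal R$ is in $\mathcal R$.*

*(b) Let $\gamma\in\mathcal R$, and let each value $a$ of $\gamma$ determine a map $T_a$ from a finite set $Q$ to itself. Suppose $\lambda:\mathbb Z\to Q$ satisfies $\lambda(i+1)=T_{\gamma(i)}(\lambda(i))$ for all $i$, or satisfies $\lambda(i-1)=T_{\gamma(i)}(\lambda(i))$ for all $i$. Then $\lambda\in\mathcal R$.*

*Proof.* By maximality, it suffices in each case to show that adding the new colouring preserves recurrence.

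For (a), only finitely many values $a$ occur on a finite interval. A common return there for $\gamma$ and those $\gamma_a$ is a return for the new colouring. Constant colourings clearly belong to $\mathcal R$. Pointwise functions then follow by induction on the number of arguments.

For (b), the two cases are mirror images, so we treat the first. Fix a finite $\mathcal G\subseteq\mathcal R$ containing $\gamma$, an interval $[i_1,i_2]$, a sign and a bound. We seek a return for $\mathcal G\cup\{\lambda\}$ on $[i_1,i_2]$ that has the given sign and exceeds the bound in absolute value.

Each finite factor of $\gamma$ acts on $Q$ by composing the maps $T_a$. Its *rank* is the size of its image. Extending a factor cannot increase its rank. By recurrence, a factor of least rank occurs to the left of $i_1$, so $\gamma[i_0,i_1)$ has least rank for some $i_0<i_1$. Let $Z$ be its image. By minimality,
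$$\gamma[i_1,i)\text{ acts injectively on }Z\text{ for all }i\ge i_1.\tag{2}$$

Let $J_0=[i_0,i_2]$. For $k\ge1$, choose a return $s_k$ for $\mathcal G$ on $J_{k-1}$ with the given sign and beyond the bound. Let $J_k$ be the least interval containing $J_{k-1}$ and $J_{k-1}+s_k$, and let $t_k=s_1+\dots+s_k$. Then $i_1+t_k\in J_k$, and for $j<k$ the number $t_k-t_j$ is a return for $\mathcal G$ on $J_j$.

Since $Q$ is finite, there are $1\le j<k$ with $\lambda(i_1+t_j)=\lambda(i_1+t_k)$. Put $t=t_k-t_j$ and $\lambda'(i)=\lambda(i+t)$. On $J_j$, the colourings $\lambda$ and $\lambda'$ obey the same recursion, and they agree at $i_1+t_j$.

- If $t_j<0$, they agree at $i_1$, because it is a later point of $J_j$.
- If $t_j>0$, both $\lambda(i_1)$ and $\lambda'(i_1)$ lie in $Z$, so they are equal by (2).

In either case they agree on $[i_1,i_2]$, so $t$ is the required return. ∎

The next lemma says that, deep inside a recurrent word, the truth values on a factor are repeated within a bounded distance. The bound depends neither on the surrounding word nor on the valuation.

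**Lemma 3.6.** *Suppose $\beta:\mathbb Z\to\Sigma\times\mathbb N$ is such that $\{\beta\}$ is recurrent. Let $n\ge1$, and let $\psi_1,\dots,\psi_m$ be formulae of $\mathrm{LTL}^\downarrow(\mathrm{Reg})$. There is $t$ with the following property.*

*Let $\sigma$ be any data word containing $\beta[-t,t)$, with positions numbered so that this occurrence occupies $[-t,t)$, and let $v$ be any valuation. Then there is $s$ with $n\le s\le t-n$ such that, for all $0\le i<n$, each $\psi_j$ has the same truth value in $\sigma$ under $v$ at $i$ and at $i+s$.*

*Proof.* Suppose each $t$ has a counterexample $\sigma_t,v_t$. Fix a nonprincipal ultrafilter on the set of all $t$. For a sequence in a finite set, let $\lim_t$ denote the value it takes on a member of the ultrafilter.

For a formula $\psi$ and an arbitrary sequence $\bar w=(w_t)_t$ of valuations, define a colouring by
$$\gamma_{\psi,\bar w}(i)=\lim_t\,\big(\text{the truth value of }\psi\text{ at }i\text{ in }\sigma_t\text{ under }w_t\big).$$
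This makes sense because $\sigma_t$ has a position $i$, with symbol $\beta(i)$, whenever $t>|i|$.

Let $\mathcal R$ be a maximal recurrent set containing $\beta$. We show by induction on $\psi$ that $\gamma_{\psi,\bar w}\in\mathcal R$ for all $\bar w$.

- If $\psi$ is atomic, then $\gamma_{\psi,\bar w}(i)$ depends only on $\beta(i)$, and Lemma 3.5(a) applies. It also applies to Boolean operators.

- We have $\gamma_{{\downarrow_r}\psi,\bar w}(i)=\gamma_{\psi,\bar w[r\mapsto d]}(i)$, where $d$ is the datum of $\beta(i)$ and every $w_t$ is updated. This is a case distinction on $\beta(i)$, as in Lemma 3.5(a).

- Suppose $\psi$ begins with a regular operator, with maps $h$ and $h'$. Write its trace on $\sigma_t$ under $w_t$ as $x_{t,i}\,a_{t,i}\,y_{t,i}$, where $a_{t,i}$ is at position $i$. Put
$$\gamma(i)=\lim_t a_{t,i},\qquad\lambda(i)=\lim_t h(x_{t,i}),\qquad\mu(i)=\lim_t h'(y_{t,i}).$$
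By the induction hypothesis and Lemma 3.5(a), $\gamma\in\mathcal R$. Also $\lambda(i+1)=\lambda(i)\,h(\gamma(i))$ and $\mu(i-1)=h(\gamma(i))\cdot\mu(i)$, so $\lambda,\mu\in\mathcal R$ by Lemma 3.5(b). Finally, $\gamma_{\psi,\bar w}$ is a pointwise function of $\lambda$, $\gamma$ and $\mu$.

In particular, for $\bar v=(v_t)_t$, the colourings $\gamma_{\psi_j,\bar v}$ have a common return $s\ge n$ on $[0,n)$. That statement involves finitely many limits, and some $t\ge s+n$ attains them all. Then $\sigma_t,v_t$ is not a counterexample. ∎

### Constructing Critical Pairs

For $g$ in a finite monoid $M$, let $\|g\|=|MgM|$. If $g$ is a factor of $g'$, then $Mg'M\subseteq MgM$, so $\|g'\|\le\|g\|$. We need one standard fact.

**(S)** There is at most one idempotent $e\in gM\cap Mg$ with $\|e\|=\|g\|$.

Indeed, stability of finite monoids [Perrin and Pin 2004] gives $eM=gM$ and $Me=Mg$. Two such idempotents $e,e'$ thus satisfy $e=e'e=e'$.

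*Proof of Theorem 3.1.* To lighten notation, a word $u\in\Gamma^*$ stands for $\tau(u)$ wherever formulae are evaluated.

We use induction on $|\Phi|$. For $\Phi=\emptyset$, take $\langle\varepsilon,b\rangle$. Otherwise remove a longest formula $\chi$ to obtain $\Psi$. By Lemma 3.3, we may assume $\chi=\mathtt O_\theta(\psi_1,\dots,\psi_m)$, with monoid $M$. Consider the following statement.

**(I$_k$)** There is a critical pair $\langle u,u'\rangle$ with $u\equiv_\Psi u'$ such that, for all $x,y,v$, if $[u]_{x,y,v}\ne[u']_{x,y,v}$, then at least one of these two values $g$ has $\|g\|\le k$.

The induction hypothesis gives (I$_{|M|}$). In (I$_0$) the two values are always equal, so it implies the theorem by Lemma 3.3. It remains to derive (I$_{k-1}$) from (I$_k$), for $k\ge1$. Let $\langle u,u'\rangle$ witness (I$_k$).

*Surrounding $u'$ by covered copies.* Define
$$w_0=u',\qquad q_j=o_{d_j}\,w_j\,c_{d_j},\qquad w_{j+1}=q_j\,w_j\,q_j,$$
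where $d_j\ge1$ does not occur in $w_j$. All these words are closed, and each $q_j$ is guarded. Thus $w_j=l_j\,u'\,r_j$, where $l_j=q_{j-1}\cdots q_0$ and $r_j=q_0\cdots q_{j-1}$ are closed and guarded.

Let $\beta$ be the image under $\tau$ of $\cdots q_1q_0\,u'\,q_0q_1\cdots$, with $\tau(u')$ at positions $[0,n)$. Every finite interval lies within some central $w_j$. That word occurs inside $q_{j'}$ for all $j'\ge j$, hence arbitrarily far away on both sides. So $\{\beta\}$ is recurrent.

Take $l=l_j$ and $r=r_j$ with $j$ large enough for Lemma 3.6. Then:

**(II)** In every data word containing $l\,u'\,r$, under every valuation, the part of the trace of $\chi$ at the displayed $u'$ occurs again within the displayed $r$.

*Taking powers.* Let $f=l\,u\,r$. By Lemma 3.4, choose $e$ with $f^e\equiv_\Psi f^{2e}$. Put
$$E=l\,u\,r\,f^{e-1},\qquad E'=l\,u'\,r\,f^{e-1},$$
$$w=E\,(EEE)^p\,E,\qquad w'=E\,(EE'E)^p\,E.$$
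Then $\langle w,w'\rangle$ is a critical pair. Every nonempty product of copies of $E$ and $E'$ is $\equiv_\Psi$-equivalent to $E$. In particular, $w\equiv_\Psi w'$.

Fix $x,y,v$, and let
$$g_1=[E]_{x,Ey,v},\quad g=[E]_{xE,Ey,v},\quad g'=[E']_{xE,Ey,v},\quad g_2=[E]_{xE,y,v}.$$
Replacing the products on either side of each factor by $E$, we obtain
$$[w]_{x,y,v}=g_1\,g^{3p}\,g_2,\qquad[w']_{x,y,v}=g_1\,(gg'g)^p\,g_2.\tag{3}$$

Suppose these two values differ. Then $g\ne g'$. The words $xEEEy$ and $xEE'Ey$ differ by replacing one occurrence of $u$ by $u'$, and their traces agree elsewhere. So those occurrences of $u$ and $u'$ have different values.

Both of the latter values are factors of $g$. For $u$ this is clear. For $u'$ it follows from (II), because the adjacent $r$ has the same trace in both words. Hence (I$_k$) gives $\|g\|\le k$.

Now suppose both values in (3) had $\|\cdot\|\ge k$. The idempotents $g^{3p}$ and $(gg'g)^p$ are factors of those values, and they lie in $gM\cap Mg$. So
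$$\|g^{3p}\|=\|(gg'g)^p\|=\|g\|=k.$$
By (S), the two idempotents are equal, and so are the values in (3), a contradiction. Thus $\langle w,w'\rangle$ witnesses (I$_{k-1}$). ∎

**Remark 3.7.** The only fact used about atomic formulae is that their truth depends on the current symbol and the valuation. So Corollary 3.2 still holds if formulae may apply arbitrary predicates on $\mathbb N$, such as order or arithmetic, to the current and stored data.

**Remark 3.8.** The numbers of variables and registers in Theorem 2.3(a,b) are the least possible for such an example. Two-variable logic translates to freeze LTL [Demri and Lazić 2009, Theorem 3.2], and an automaton without registers amounts to a single regular operator.

**Remark 3.9.** Let $\kappa^+$ and $\kappa^-$ use separate marks. Then $\kappa^+\Rightarrow\neg\kappa^-$ is valid, and an interpolant that mentions neither mark would define $K$. So this implication of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$ has no interpolant even in $\mathrm{LTL}^\downarrow(\mathrm{Reg})$. Without data, extending LTL to all regular properties restores interpolation [Gheerbrant and ten Cate 2009].

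## 4. Lower Complexity Bounds for Definability

From now on, all data words are finite.

A *machine* $\mathcal C$ is a deterministic Minsky machine with counters $1,\dots,k$. Its transitions increment, decrement or zero-test a counter. Its computation starts with all counters zero, at a location other than the halting one, and either reaches the halting location or is infinite. Halting is $\Sigma^0_1$-complete [Minsky 1967]. By adding a counter of steps, we assume that the sum of the counters is unbounded if $\mathcal C$ does not halt.

### Encoding Computations

The alphabet $\Sigma_{\mathcal C}$ consists of the *session letters* $\mathtt{open}$, $\mathtt{close}$ and $\mathtt{req}$, a separator $\sharp$, the transitions of $\mathcal C$, and the pairs in $\{0,\dots,k\}^2$.

A position with letter $\langle j,j'\rangle$ is a *token* with *source* $j$ and *target* $j'$. It represents a unit that moves from counter $j$ to counter $j'$, where $0$ is a reserve. A token is *idle* iff its source equals its target.

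A *round* is a transition followed by a sequence of tokens, such that:

- if the transition increments $j$, one token is $\langle0,j\rangle$ and the others are idle;
- if it decrements $j$, one token is $\langle j,0\rangle$ and the others are idle;
- if it zero-tests $j$, all tokens are idle and none is $\langle j,j\rangle$.

The *data of a round* are the data of its tokens. A *trial* is $\sharp$ followed by one or more rounds, such that:

- **(T1)** the transitions form a path from the initial location, and all sources in the first round are $0$;
- **(T2)** the tokens of each round have distinct data;
- **(T3)** each token with target $j$ that is not in the last round shares its datum with a token with source $j$ in the next round.

The *size* of a trial is the number of tokens in its first round. By (T3), the sets of data of successive rounds can only grow. The trial is *exact* iff they are all equal.

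In an exact trial, the numbers of tokens with targets $1,\dots,k$ evolve as the counters do, so the transitions form a prefix of the computation of $\mathcal C$. Conversely, take a nonempty finite prefix of the computation in which the sum of the counters never exceeds $N$. It is described by an exact trial on any given set of $N$ data.

Let $H_{\mathcal C}$ consist of the words $s_1z_1\cdots s_nz_n$, where $n\ge1$, each $s_i$ is one symbol with a session letter, each $z_i$ is a trial, and:

- **(H1)** the last transition of each trial enters the halting location;
- **(H2)** for $i<n$, the data of the last round of $z_i$ are among those of the first round of $z_{i+1}$.

Let $B_{\mathcal C}$ consist of the words $s\,z_1\cdots z_n$, where $n\ge1$, $s$ is a nonempty data word over the session letters, each $z_i$ is a trial, and:

- **(B1)** the data in $s$ are among those of the first round of $z_1$;
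- **(B2)** no token in the last round of a trial has target $0$;
- **(B3)** if a token is in the last round of $z_i$ but is not its last token, then $i<n$ and the token's datum is among those of the first round of $z_{i+1}$.

With $K$ and complements taken over $\Sigma_{\mathcal C}$, put
$$L_{\mathcal C}=K\cup\overline{H_{\mathcal C}},\qquad L'_{\mathcal C}=K\cup\overline{B_{\mathcal C}}.$$

**Lemma 4.1.** *From $\mathcal C$, one can compute sentences $\eta_{\mathcal C}$ and $\eta'_{\mathcal C}$ of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$ that define $H_{\mathcal C}$ and $B_{\mathcal C}$. For each of $L_{\mathcal C}$ and $L'_{\mathcal C}$, one can compute an automaton in $\mathrm{1NRA}_1$ and a sentence of $\mathrm{FO}(\sim,<)$.*

*Proof.* The conditions that concern only letters are expressible in $\mathrm{FO}(<)$. They are therefore expressible in $\mathrm{LTL}(\mathtt X,\mathtt U)$ and by finite automata.

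Given those, each of (T2), (T3), (H2), (B1) and (B3) has the following form, for some sentence $\zeta$ of $\mathrm{FO}(<)$: for every position $i$, the suffix from $i$ satisfies $\zeta$ when the positions with the same datum as $i$ are marked. For example, for (B3), $\zeta$ says: if the first two positions are tokens, and the first position that is not a token is $\sharp$ or does not exist, then there is a next round and it contains a marked token.

Such a condition is expressible in $\mathrm{FO}(\sim,<)$. To express it in $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$, translate $\zeta$ by Theorem 2.2, replace the mark by $\uparrow_1$, and prefix $\mathtt G{\downarrow_1}$. To recognise its failure, an automaton in $\mathrm{1NRA}_1$ guesses $i$, stores its datum and runs a finite automaton for $\neg\zeta$. The lemma follows by Theorems 2.1(a) and 2.3. ∎

**Theorem 4.2.**

*(a) If $\mathcal C$ does not halt, then $L_{\mathcal C}$ is definable in $\mathrm{LTL}^\downarrow_2(\mathtt X,\mathtt U,\mathtt F^{-1})$. If it halts, then $L_{\mathcal C}$ is not definable in $\mathrm{LTL}^\downarrow(\mathrm{Reg})$.*

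*(b) If $\mathcal C$ halts, then $L'_{\mathcal C}$ is definable in $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$. If it does not halt, then $L'_{\mathcal C}$ is not definable in $\mathrm{LTL}^\downarrow(\mathrm{Reg})$.*

*Proof.* (a) Suppose $\mathcal C$ does not halt, and consider a word in $H_{\mathcal C}$. Call a token *new* iff no earlier token has its datum.

By (H1), no trial is exact, so each trial has a token whose datum is absent from its first round. By (T3) and (H2), the data of all tokens of earlier trials are present in that first round. Hence every trial contains a new token.

Let $\mathtt{tok}$ and $\mathtt{ses}$ be the disjunctions of the token letters and of the session letters. Put
$$\xi={\downarrow_1}\mathtt F^{-1}\Big(\mathtt{open}\wedge{\downarrow_2}\big((\neg(\mathtt{close}\wedge{\uparrow_2}))\,\mathtt U\,(\mathtt{tok}\wedge{\uparrow_1})\big)\Big).$$
This sentence holds at a token $j$ iff some $\mathtt{open}$ position before $j$ covers some token with the same datum as $j$.

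Let $i$ be a request and $j$ a token in the trial that follows it. There are no session letters in $(i,j]$.

- If $i$ is covered, then the same $\mathtt{open}$ position covers $j$, so $\xi$ holds at $j$.
- Conversely, suppose $j$ is new and $\xi$ holds at $j$. The witnessing $\mathtt{open}$ position is before $i$, and the token it covers is at or after $j$. So $i$ is covered.

Thus $i$ is covered iff $\xi$ holds at all tokens of the following trial, and $L_{\mathcal C}$ is defined by
$$\phi_{\mathcal C}\;=\;\eta_{\mathcal C}\Rightarrow\mathtt G\Big(\mathtt{req}\Rightarrow\neg\mathtt X\big((\neg\mathtt{ses})\,\mathtt U\,(\mathtt{tok}\wedge\neg\xi)\big)\Big).$$

Now suppose $\mathcal C$ halts. Let $z$ be an exact trial for its whole computation, and let $\tau(a)=az$ for each $a\in\Gamma$. For nonempty $w\in\Gamma^*$ we have $\tau(w)\in H_{\mathcal C}$, so $\tau(w)\in L_{\mathcal C}$ iff $w$ is guarded. Given any sentence, Theorem 3.1 yields a critical pair $\langle u,u'\rangle$ such that the sentence does not distinguish $\tau(o_1c_1u)\in L_{\mathcal C}$ from $\tau(o_1c_1u')\notin L_{\mathcal C}$.

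(b) Suppose $\mathcal C$ halts, and let $N\ge1$ bound the sum of its counters throughout. Consider $s\,z_1\cdots z_n\in B_{\mathcal C}$.

By (B2), an exact $z_i$ has size at most $N$. So if $z_i$ has size greater than $N$, its last round has at least $N+2$ tokens. By (B3), $z_{i+1}$ then exists and also has size greater than $N$. Since the word is finite, $z_1$ has size at most $N$.

For $1\le j\le N$, let
$$\nu_j={\downarrow_1}\big((\neg\sharp)\,\mathtt U\,(\sharp\wedge\mathtt X^{j+1}{\uparrow_1})\big).$$
By (B1), two positions of $s$ have equal data iff some $\nu_j$ holds at both.

In sentence (1), replace $y\sim z$ by $\bigvee_j(V_j(y)\wedge V_j(z))$, for new unary predicates $V_j$. Translate the result by Theorem 2.2, and substitute $\nu_j$ for $V_j$. This gives a sentence $\kappa$ of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$ that agrees with $K$ on $B_{\mathcal C}$. Then $\eta'_{\mathcal C}\Rightarrow\kappa$ defines $L'_{\mathcal C}$.

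Finally, suppose $\mathcal C$ does not halt. Given any sentence, take $\langle u,u'\rangle$ from Theorem 3.1, with $\tau$ the identity. Let $D$ be the set of data in $o_1c_1uu'$.

Let $y$ be a sequence of exact trials of sizes $|D|,|D|-1,\dots,1$. Each runs until the sum of the counters first equals its size. That happens because the sum is unbounded and changes by at most 1 in each step. The first trial uses the data $D$, and each later one drops the datum of the last token of its predecessor.

Both $o_1c_1uy$ and $o_1c_1u'y$ are in $B_{\mathcal C}$, and only the first is in $L'_{\mathcal C}$. The sentence does not distinguish them. ∎

### Complexity of Definability

For a set $\mathcal L$ of sentences, *$\mathcal L$-definability* asks whether the language of a given automaton is defined by some member of $\mathcal L$.

**Theorem 4.3.** *The following hold over finite data words, for each of $\mathrm{1NRA}_1$, $\mathrm{1URA}_1$ and $\mathrm{1ARA}_1$. The hardness results hold even if an equivalent sentence of $\mathrm{FO}(\sim,<)$ is supplied with the automaton.*

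*(a) If $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)\subseteq\mathcal L\subseteq\mathrm{LTL}^\downarrow(\mathrm{Reg})$, then $\mathcal L$-definability is $\Sigma^0_1$-hard.*

*(b) If $\mathrm{LTL}^\downarrow_2(\mathtt X,\mathtt U,\mathtt F^{-1})\subseteq\mathcal L\subseteq\mathrm{LTL}^\downarrow(\mathrm{Reg})$, then it is also $\Pi^0_1$-hard.*

*(c) For $\mathcal L=\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$, it is $\Sigma^0_1$-complete. No computable function of the automaton bounds the length of a shortest defining sentence, where one exists.*

*Proof.* For $\mathrm{1NRA}_1$ and $\mathrm{1ARA}_1$, parts (a) and (b) follow from Lemma 4.1 and Theorem 4.2, using $L'_{\mathcal C}$ and $L_{\mathcal C}$ respectively. For $\mathrm{1URA}_1$, use their complements.

For (c), Theorem 2.1 lets us decide whether a given sentence is equivalent to the automaton. Enumerating sentences shows membership in $\Sigma^0_1$. A computable bound on length would make the problem decidable, contradicting (a). ∎

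**Corollary 4.4.** *Let $\mathcal L$ be as in Theorem 4.3(b). Over finite data words, no r.e. set of automata in $\mathrm{1ARA}_1$ recognises exactly those languages of $\mathrm{1ARA}_1$ that are definable in $\mathcal L$.*

*Proof.* Equivalence of automata is decidable, so such a set would put $\mathcal L$-definability in $\Sigma^0_1$. ∎

## 5. Decidable Fragments

Corollary 4.4 limits what can be achieved by translating freeze LTL to $\mathrm{1ARA}_1$. We now show that the limit applies whatever decision procedure is used.

For a map $\pi:\Sigma'\to\Sigma$ and a sentence $\phi$ over $\Sigma$, the *renaming* $\pi^{-1}\phi$ is the sentence over $\Sigma'$ that replaces each letter $a$ by the disjunction of the letters in $\pi^{-1}(a)$.

A *decidable fragment* is an r.e. set $\mathcal F$ of sentences of $\mathrm{LTL}^\downarrow(\mathrm{Reg})$, each given with its alphabet, such that:

- $\mathcal F$ contains all sentences of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$;
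- $\mathcal F$ is closed under Boolean operators and renamings;
- some algorithm decides, for members of $\mathcal F$, satisfiability over finite data words.

By Theorem 2.1, the sentences of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$ form the least decidable fragment.

**Theorem 5.1.** *For every decidable fragment $\mathcal F$, there is a sentence $\phi$ of $\mathrm{LTL}^\downarrow_2(\mathtt X,\mathtt U,\mathtt F^{-1})$ such that, over finite data words:*

*(a) $\phi$ is equivalent to an automaton in $\mathrm{1NRA}_1$, but to no sentence of $\mathcal F$;*

*(b) the closure of $\mathcal F\cup\{\phi\}$ under Boolean operators and renamings is a decidable fragment.*

*Proof.* For a machine $\mathcal C$, let $\pi:\Sigma_{\mathcal C}\times\{0,1\}\to\Sigma_{\mathcal C}$ erase marks, and put
$$\phi^+_{\mathcal C}=\neg\pi^{-1}\eta_{\mathcal C}\vee\kappa^+,\qquad\phi^-_{\mathcal C}=\pi^{-1}\eta_{\mathcal C}\wedge\kappa^-.$$
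These are sentences of $\mathrm{LTL}^\downarrow_1(\mathtt X,\mathtt U)$. By Theorem 2.3(c), their languages project to $L_{\mathcal C}$ and to its complement. So a sentence $\psi\in\mathcal F$ over $\Sigma_{\mathcal C}$ defines $L_{\mathcal C}$ iff both
$$\neg\pi^{-1}\psi\wedge\phi^+_{\mathcal C}\qquad\text{and}\qquad\pi^{-1}\psi\wedge\phi^-_{\mathcal C}$$
are unsatisfiable. Both belong to $\mathcal F$, so this condition is decidable.

It follows that the set of machines $\mathcal C$ for which $L_{\mathcal C}$ is definable in $\mathcal F$ is r.e. By Theorem 4.2(a), it contains only machines that do not halt. Since non-halting is not r.e., some machine $\mathcal C$ does not halt and lies outside the set. Let $\phi$ be the sentence $\phi_{\mathcal C}$ from the proof of Theorem 4.2(a). Then (a) holds by Lemma 4.1.

For (b), the closure is clearly r.e. Renamings compose and commute with Boolean operators. So, given a member of the closure over $\Sigma$, we can find a derivation of it by enumeration and compute an equivalent disjunction of sentences
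$$\psi\wedge\ell_1\wedge\dots\wedge\ell_m.$$
Here $\psi\in\mathcal F$, and each $\ell_j$ is $\pi_j^{-1}\phi$ or its negation, for some $\pi_j:\Sigma\to\Sigma_{\mathcal C}$.

Pass to the alphabet $\Sigma\times\{0,1\}^m$. Rename $\psi$ along the map that erases the bits. Replace $\ell_j$ by $\phi^+_{\mathcal C}$ or $\phi^-_{\mathcal C}$, according to its sign, renamed along $\langle a,e_1,\dots,e_m\rangle\mapsto\langle\pi_j(a),e_j\rangle$.

The resulting sentence is in $\mathcal F$. The $m$ markings can be chosen independently, so it is satisfiable iff the original conjunction is. ∎

The extension stays within $\mathrm{LTL}^\downarrow_n(\mathcal O)$ whenever $\mathcal F$ does, provided $n\ge2$ and $\mathcal O$ contains $\mathtt X$, $\mathtt U$ and $\mathtt F^{-1}$. Hence:

**Corollary 5.2.** *Let $\{\mathtt X,\mathtt U,\mathtt F^{-1}\}\subseteq\mathcal O\subseteq\mathrm{Reg}$ and $n\ge2$. Among the decidable fragments contained in $\mathrm{LTL}^\downarrow_n(\mathcal O)$, none is maximal in expressive power over finite data words. The same holds for $\mathrm{LTL}^\downarrow(\mathcal O)$.*

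**Example 5.3.** For the least decidable fragment, there is a simple explicit extension. Let
$$\eta=\mathtt G\big(\mathtt{req}\Rightarrow{\downarrow_1}\neg\mathtt X\mathtt F(\mathtt{req}\wedge{\uparrow_1})\big),$$
which says that requests have distinct data. Let $\xi'$ be $\xi$ with $\mathtt{req}$ in place of $\mathtt{tok}$. Then $\phi=\big(\eta\Rightarrow\mathtt G(\mathtt{req}\Rightarrow\xi')\big)$ defines the words that are guarded or violate $\eta$. This language is recognised in $\mathrm{1NRA}_1$, and the proof of Theorem 5.1(b) applies with $\eta$ in place of $\eta_{\mathcal C}$.

We claim that $\phi$ has no equivalent even in $\mathrm{LTL}^\downarrow_1(\mathrm{Reg})$. Let $\sigma^\circ$ be $\sigma$ with each request given a datum that occurs nowhere else. Then $\sigma\in K$ iff $\sigma^\circ$ satisfies $\phi$. By Corollary 3.2, it suffices to construct, for each sentence $\psi$ with 1 register, a sentence $\psi^\circ$ that holds in $\sigma$ at exactly the positions where $\psi$ holds in $\sigma^\circ$.

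We use induction on $\psi$, and the only nontrivial case is $\psi={\downarrow_1}\chi$. The formula $\chi$ is built by Boolean and regular operators from $\uparrow_1$ and shorter sentences $\psi_1,\dots,\psi_m$. It is thus equivalent to $\mathtt O_\theta({\uparrow_1},\psi_1,\dots,\psi_m)$ for some $\theta(x,Y_0,\dots,Y_m)$. Let $\theta'$ be $\theta$ with $\{x\}$ in place of $Y_0$, and take
$$\psi^\circ=\big(\mathtt{req}\wedge\mathtt O_{\theta'}(\psi_1^\circ,\dots,\psi_m^\circ)\big)\vee\big(\neg\mathtt{req}\wedge{\downarrow_1}\mathtt O_\theta({\uparrow_1}\wedge\neg\mathtt{req},\psi_1^\circ,\dots,\psi_m^\circ)\big).$$

## 6. Conclusion

No choice of registers and regular operators lets freeze LTL express all first-order properties of automata with 1 register. Over finite data words, the properties of those automata that it does express lie in no single decidable fragment, in the sense of Section 5.

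The table summarises Theorem 4.3 on definability for one-way automata with 1 register, over finite data words.

| operators of the logic | 1 register | 2 or more registers |
|---|---|---|
| $\mathtt X,\mathtt U$ | $\Sigma^0_1$-complete | $\Sigma^0_1$-hard |
| $\mathtt X,\mathtt U,\mathtt F^{-1}$ | $\Sigma^0_1$-hard | $\Sigma^0_1$-hard and $\Pi^0_1$-hard |
| $\mathrm{Reg}$ | $\Sigma^0_1$-hard | $\Sigma^0_1$-hard and $\Pi^0_1$-hard |

All these problems are in $\Sigma^0_2$, since they ask for a sentence that agrees with the automaton on every finite data word. We have determined the exact degree only for the first.

The proof of Theorem 5.1 uses a second register and a past-time operator together, and we do not know whether either suffices alone. Also, $K$ is easily expressed with past-time operators once existential quantification over data is allowed. We leave open whether that stronger logic expresses every first-order language of $\mathrm{1ARA}_1$.

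## References

Abiteboul, S., Herr, L., and Van den Bussche, J. 1999. Temporal connectives versus explicit timestamps to query temporal databases. *J. Comput. Syst. Sci. 58*.

Benedikt, M., Ley, C., and Puppis, G. 2010. Automata vs. logics on data words. In *CSL*.

Bojańczyk, M. 2013. Nominal monoids. *Theory Comput. Syst. 53*.

Brzozowski, J. A. and Knast, R. 1978. The dot-depth hierarchy of star-free languages is infinite. *J. Comput. Syst. Sci. 16*.

Demri, S. and Lazić, R. 2009. LTL with the freeze quantifier and register automata. *ACM Trans. Comput. Log. 10*, 3. arXiv:cs/0610027.

Diekert, V. and Gastin, P. 2008. First-order definable languages. In *Logic and Automata: History and Perspectives*. Amsterdam University Press.

Etessami, K. and Wilke, T. 2000. An until hierarchy and other applications of an Ehrenfeucht–Fraïssé game for temporal logic. *Inf. Comput. 160*.

Figueira, D. 2012. Alternating register automata on finite data words and trees. *Log. Methods Comput. Sci. 8*, 1. arXiv:1202.3957.

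Figueira, D. and Segoufin, L. 2009. Future-looking logics on data words and trees. In *MFCS*.

Furstenberg, H. 1981. *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press.

Gabbay, D., Pnueli, A., Shelah, S., and Stavi, J. 1980. On the temporal analysis of fairness. In *POPL*.

Gheerbrant, A. and ten Cate, B. 2009. Craig interpolation for linear temporal languages. In *CSL*.

Kamp, H. 1968. *Tense Logic and the Theory of Linear Order*. Ph.D. thesis, UCLA.

Kara, A. and Schwentick, T. 2011. Expressiveness of hybrid temporal logic on data words. *Electron. Notes Theor. Comput. Sci. 278*.

Kara, A., Schwentick, T., and Zeume, T. 2010. Temporal logics on words with multiple data values. In *FSTTCS*. arXiv:1010.1139.

Mayr, R. 2003. Undecidable problems in unreliable computations. *Theor. Comput. Sci. 297*.

McNaughton, R. and Papert, S. 1971. *Counter-Free Automata*. MIT Press.

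Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice Hall.

Muchnik, A., Semenov, A., and Ushakov, M. 2003. Almost periodic sequences. *Theor. Comput. Sci. 304*.

Neven, F., Schwentick, T., and Vianu, V. 2004. Finite state machines for strings over infinite alphabets. *ACM Trans. Comput. Log. 5*, 3.

Perrin, D. and Pin, J.-É. 2004. *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier.

Schützenberger, M. P. 1965. On finite monoids having only trivial subgroups. *Inf. Control 8*.

Thomas, W. 1997. Ehrenfeucht games, the composition method, and the monadic theory of ordinal words. In *Structures in Logic and Computer Science*, LNCS 1261.

Wolper, P. 1983. Temporal logic can be more expressive. *Inf. Control 56*.
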